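\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\def\actions{\mathcal{A}}
\def\states{\mathcal{S}}
\def\policies{\mathcal{P}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\1{\mathbf{1}}
\def\regret{\mathrm{Regret}}
\def\agent{\mathrm{agent}}
\def\hedge{\mathrm{hedge}}
\def\rung{\mathtt{rung}}
\def\wait{\mathtt{wait}}
\def\gate{\mathtt{gate}}
\def\harvest{\mathtt{harvest}}

\title{Frozen Agent, Complex Environment:\\ The Exact Price of Ceasing to Learn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that summarizes its history by a finite state and keeps learning can hold its per-period loss to a constant multiple of the distortion $\Delta$ of that summary, however complex the environment. We ask what is lost if the agent must eventually stop learning. It may train as long as it likes, choose when to stop, and keep everything it has seen. We show that, with $A$ actions, the minimax loss against policies with reward averaging time $\tau$ is $(2-2/A+o(1))\sqrt{\tau\Delta}$ as $\tau\Delta\to0$. This exceeds the loss of an agent that keeps learning by a factor of order $\sqrt{\tau/\Delta}$. It is also of larger order than the $\tau\Delta$ loss known for approximate dynamic programming, and it applies to every algorithm. The bound is attained by planning over a finite horizon of order $\sqrt{\tau/\Delta}$. Rewritable memory after training does not improve even the leading constant until its size is nearly proportional to the number of states, while little more than enough memory to store one policy restores a loss of $O(\Delta)$.
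\end{abstract}

\section{Introduction}

Most reinforcement learning agents are trained and then deployed with their parameters fixed. In a small Markov decision process (MDP) this costs almost nothing, since enough data identifies a good policy for all time. It is less clear what it costs in an environment that the agent cannot fully represent.

\citet{dvz21} provide a setting in which the question can be made quantitative. The environment is arbitrary, and the agent compresses history into a finite \emph{aleatoric state}. Two numbers govern performance: the \emph{distortion} $\Delta$ with which that state predicts optimal action values, and the \emph{reward averaging time} $\tau$ of the policy the agent competes with. Their agent has asymptotic loss at most $3\Delta$. They view it as searching for a good policy on aleatoric states, but the search never ends: the agent revises its action values forever and plans over an ever longer horizon.

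Could the search end? A good policy on aleatoric states exists, and it is good at every history, so one might hope to find it and stop. We show that this is impossible, and we compute the price of stopping.

\subsection{Complex Environments}

An \emph{interface} consists of finite sets of actions $\actions$, observations $\mathcal O$ and aleatoric states $\states$, an initial state $S_0$, an update function $f$, and a reward function $r$ with values in $[0,1]$. At time $t$ the agent holds history $H_t=(A_0,O_1,\dots,A_{t-1},O_t)$, selects $A_t$, and observes $O_{t+1}$. Then
\[
S_{t+1}=f(S_t,A_t,O_{t+1}),\qquad R_{t+1}=r(S_t,A_t,O_{t+1}).
\]
An \emph{environment} is any function $\rho(o|h,a)$ giving the law of the next observation. We write $\phi(h)$ for the aleatoric state reached by history $h$, and discard states outside the range of $\phi$. Throughout,
\[
S=|\states|,\qquad A=|\actions|\ge2,\qquad \kappa=1-1/A .
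\]

\subsection{Policies and Performance}

A policy $\pi$ maps histories to action distributions. Its average reward is $\lambda_\pi=\liminf_T\frac1T\E_\pi\sum_{t<T}R_{t+1}$. Its reward averaging time $\tau_\pi$ is the least number such that, from every history and for every $T$, its expected reward over $T$ steps is within $\tau_\pi$ of $T\lambda_\pi$. Let $\policies_\tau=\{\pi:\tau_\pi\le\tau\}$. Let $\tilde\policies$ be the set of possibly randomized policies that depend on history only through the aleatoric state.

For a planning horizon $L\ge1$, let $\gamma=1-1/L$ and let $Q^\gamma_*(h,a)$ be the optimal discounted action value. The distortions are
\[
\Delta_L=\sup_{a,\ \phi(h)=\phi(h')}\big|Q_*^\gamma(h,a)-Q_*^\gamma(h',a)\big|,\qquad
\overline\Delta_\tau=\sup_{L\ge\tau}\Delta_L .
\]
These notions are those of \citet{dvz21}. For $\tau\ge1$, let $\mathfrak E(\tau,\Delta)$ be the class of environments in which $\overline\Delta_\tau\le\Delta$ and $\policies_\tau$ is nonempty. In such an environment, put
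\[
\lambda=\sup_{\pi\in\policies_\tau}\lambda_\pi,\qquad
\regret_{\policies_\tau}(T)=T\lambda-\E\sum_{t<T}R_{t+1}.
\]
The agent's \emph{loss} is $\lambda-\lambda_{\agent}=\limsup_T\regret_{\policies_\tau}(T)/T$. Agents may know the interface, $\tau$ and $\Delta$.

\subsection{Agents That Stop Learning}

We make the definition generous, since our main result is a lower bound.

\begin{definition}\label{def:stop}
An agent \emph{stops learning with an $m$-bit register} if there is a stopping time $\sigma$ of its history and internal randomness with two properties.
\begin{enumerate}
\item In every environment, $\sigma$ is almost surely finite on the event that every aleatoric state is visited infinitely often.
\item Let $Y$ be everything the agent has observed or generated up to time $\sigma$. From then on its only rewritable memory is a register $M_t\in\{0,1\}^m$, with $M_\sigma$ determined by $Y$. The action $A_t$ is drawn from a distribution determined by $(Y,t,S_t,M_t)$. The next content $M_{t+1}$ is drawn from a distribution determined by $(Y,t,S_t,M_t,A_t,O_{t+1})$.
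\end{enumerate}
\end{definition}

The agent may thus refuse to stop until it has seen every state as often as it wishes. Afterwards it keeps unlimited read-only knowledge, unlimited computation, and a clock. The case $m=0$ includes every frozen policy in $\tilde\policies$. A positive $m$ allows for a recurrent state, a window of recent observations, or a few parameters left open to fine-tuning.

\subsection{Example: Putting Off an Investment}\label{sec:example}

The following informal calculation explains the square root. Suppose an investment costs $\tau$ and then yields $\epsilon$ per step. Over horizon $L$ it is worth about $\epsilon L-\tau$, so postponing it by one step costs about
\[
\epsilon-\tau/L .
\]
Distortion lets the environment conceal a yield of about $\Delta$ per step. It does so by paying a bonus for guessing a code that the optimal policy knows and the agent cannot predict. The concealed yield is worth about $\Delta L$. It can therefore mask the cost of postponement \emph{at every horizon at once} if
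\begin{equation}\label{eq:amgm}
\epsilon\le \Delta L+\tau/L\quad\text{for all }L,\qquad\text{that is, if}\qquad \epsilon\le2\sqrt{\tau\Delta}.
\end{equation}

During training, the environment can then make the action that proceeds with the investment indistinguishable from actions that postpone it. Later, without changing any optimal value, it lets postponement lead back to the same decision. A frozen agent that guessed wrong postpones again and again, and loses $\epsilon$ per step. An agent that is still learning notices and corrects itself.

Blind guessing collects a fraction $1/A$ of the bonus, and it also picks the right action with probability $1/A$. Each effect multiplies $\Delta$ in \eqref{eq:amgm} by $\kappa$, which gives $2\kappa\sqrt{\tau\Delta}$. Appendix~\ref{app:example} makes the example exact.

\section{Contributions and Related Literature}

\subsection{Formulation}

The view that bounded agents should never stop learning is well established. \citet{sks07} give examples in which tracking beats convergence in a stationary world. \citet{abel23a,abel23b} define continual learning and convergence of agents, \citet{kumar23} derive the need for continual learning from capacity constraints, and \citet{behdin26} argue against the train-then-fix practice. Our contribution is a minimax theorem that prices stopping in terms of the quality of the representation. To our knowledge, none was previously available.

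The price does not come from change alone. At zero distortion the dynamics of the aleatoric state may still change over time, yet Theorem~\ref{thm:upper} gives frozen agents with arbitrarily small loss.

\subsection{Performance Analysis}

Classical results on aggregation bound the per-period discounted loss of a policy computed from a surrogate MDP by a multiple of $L\Delta_L$ \citep{tvr96,abel16}. \citet[Theorem 7]{hutter14} proves the bound $2L\Delta_L$ for general history-based environments. Given a surrogate MDP, adding the discounting error $\tau/L$ and optimizing $L$ already yields an upper bound of order $\sqrt{\tau\Delta}$.

The known lower bounds in this line concern particular methods. They are of order $L\Delta$ for approximate value iteration \citep{vr06} and approximate policy iteration \citep{russo20}, and of order $\tau\Delta$ in the average-reward example of \citet[Appendix D]{dvz21}. The first two papers also show that better methods, namely temporal-difference fixed points and policy gradient, produce fixed policies whose loss has no horizon factor. (For policy gradient, distortion is measured over all aggregated policies.) It would be natural to conclude that the extra loss is a defect of certain algorithms. Those positive results, however, use the long-run state distribution of the final policy, which an agent in a complex environment cannot observe before it stops.

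We prove that no method avoids the extra loss, that its order is $\sqrt{\tau\Delta}$, and that its leading constant is $2\kappa$:
\begin{center}
\begin{tabular}{lll}
\hline
Agent & Worst-case loss & Reference\\
\hline
never stops & at most $3\Delta$ & \citet{dvz21}\\
stops, no register & $(2\kappa+o(1))\sqrt{\tau\Delta}$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\
stops, up to about $S/(A\ln(\tau/\Delta))$ bits & $(2\kappa+o(1))\sqrt{\tau\Delta}$ & Theorems \ref{thm:upper}, \ref{thm:lower}\\
stops, $S\log_2A+O(\log(SA\tau/\Delta))$ bits & at most $7\Delta$ & Proposition \ref{prop:register}\\
\hline
\end{tabular}
\end{center}

Algorithm-independent approximation factors are known for off-policy evaluation \citep{ajs23}, and memory lower bounds are known for control of partially observed MDPs \citep{kes26}. In our problem the agent collects its own data, and an excellent memoryless policy exists. The register is needed only because training cannot reveal which policy that is.

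\subsection{Agent Design}

Our agent commits to one state at a time after a fixed number of trials, in the spirit of R-max \citep{bt02}. It commits to a randomized action, as is often useful under aliasing \citep{sjj94}. The randomization is the sparsemax map of \citet{ma16}. Its efficient version uses optimistic Q-learning \citep{jin18,dvz19} as a subroutine. The treatment of the register in the lower bound uses the multi-instance moment argument from non-uniform cryptography; see \citet{cglq20}.

\subsection{Qualitative Insights}

An agent that keeps learning can let its planning horizon grow without bound. An agent that will be frozen should hold it near $\sqrt{\tau/\Delta}$, however much data it has. Short horizons have been recommended before as a remedy for approximation and estimation error \citep{ps08,jiang15}. Here they are minimax optimal, up to the leading constant, among all ways of using the data. Proposition~\ref{prop:farsighted} shows what can happen otherwise: an agent that is nearly optimal in MDPs can earn almost nothing once frozen, under arbitrarily small distortion.

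\section{Value Functions}

Fix an environment in $\mathfrak E(\tau,\Delta)$ and a horizon $L\ge\tau$, and drop the superscript $\gamma$. Let $V_*(h)=\max_aQ_*(h,a)\in[0,L]$, and let
\[
q(s,a)=\inf_{h:\phi(h)=s}Q_*(h,a),\qquad\text{so that}\qquad 0\le Q_*(h,a)-q(\phi(h),a)\le\Delta .
\]
The \emph{gap} at time $t$ is $G_t=V_*(H_t)-Q_*(H_t,A_t)$. Small gaps at a single horizon suffice for good undiscounted performance.

\begin{lemma}\label{lem:gaps}
For every agent, every starting history and every $T\ge1$,
\[
\E\sum_{t<T}(\lambda-R_{t+1})\le\frac{\tau T}{L}+\E\sum_{t<T}G_t+L .
\]
\end{lemma}

The next lemma says how to act when action values are known only up to an interval. For $x\in\mathbb R^{\actions}$ and $w>0$, let $\hedge_w(x)$ be the vector with entries $(x_a-x_0)^+/w$, where the threshold $x_0$ makes the entries sum to one.

\begin{lemma}\label{lem:hedge}
Let $p=\hedge_w(x)$. If all entries of $y-x$ lie in one interval of length $w$, then $\max_ay_a-\sum_ap_ay_a\le\kappa w$.
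\end{lemma}

In particular, the policy $s\mapsto\hedge_\Delta(q(s,\cdot))$ has expected gap at most $\kappa\Delta$ at every history. So an excellent frozen policy exists. The difficulty is that training reveals $q$ only to within about $\kappa\Delta L$.

\section{Agent Design and Performance Analysis}

\subsection{Committing State by State}

Our agent fills a write-once table $\hat\pi$ by running trials. A \emph{trial} of $(s,a)$ starts when the aleatoric state is $s$ and executes $a$ first. After each step it continues with probability $\gamma$, according to an independent coin. Its \emph{return} is the undiscounted sum of its rewards. Trials are just segments of the single stream of experience, and nothing is reset.

Each pair $(s,a)$ has its own \emph{estimator}. The estimator requests $N$ trials, chooses all actions after the first in each, and finally outputs a number $\hat Q(s,a)$.

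\begin{algorithm}[h]
\begin{algorithmic}[1]
\STATE \textbf{Input:} horizon $L$, width $w$, one estimator for each pair $(s,a)$
\LOOP
\STATE $s\leftarrow$ the current aleatoric state
\IF{$\hat\pi(\cdot|s)$ has been written}
\STATE execute one action drawn from $\hat\pi(\cdot|s)$
\ELSE
\STATE run one trial of a pair $(s,a)$ whose estimator is unfinished
\STATE if all estimators at $s$ have now finished, write $\hat\pi(\cdot|s)\leftarrow\hedge_w(\hat Q(s,\cdot))$
\ENDIF
\ENDLOOP
\end{algorithmic}
\caption{\tt try\_then\_commit}\label{alg:commit}
\end{algorithm}

We use two estimators. The first tries every policy in a fine grid on $\tilde\policies$ and reports the best average return. The second runs optimistic Q-learning within its trials and reports its average return.

\begin{theorem}\label{thm:upper}
Let $\tau\ge1$, $0<\tau\Delta\le1$ and $c\in\{\kappa,1\}$. Set $L=\sqrt{\tau/(c\kappa\Delta)}$ and $w=c\Delta L+3\Delta$. For every interface there are estimators for which Algorithm~\ref{alg:commit} stops learning with $m=0$ and, in every environment in $\mathfrak E(\tau,\Delta)$ and for all $T$,
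\[
\regret_{\policies_\tau}(T)\le\Big(2\sqrt{c\kappa\tau\Delta}+4\Delta\Big)T+SANL^2+L .
\]
For $c=\kappa$, the number $N$ is finite and depends only on $S,A,\tau,\Delta$. For $c=1$, both $N$ and the computation per step are polynomial in $S,A,\tau$ and $1/\Delta$.
\end{theorem}

This agent does more than Definition~\ref{def:stop} requires. In every environment, whether or not all states are visited, it spends at most $SANL$ steps of its life in trials, in expectation.

\subsection{A Matching Lower Bound}

Our main result is that no agent that stops learning does better.

\begin{theorem}\label{thm:lower}
For each $\eta\in(0,1/10]$ there are constants $c_\eta,C_\eta>0$ with the following property. Let $A\ge2$, $m\ge0$, $\tau\ge1$ and $0<\tau\Delta\le c_\eta$, and put $\Lambda=\ln(\tau/\Delta)$. There is an interface with $A$ actions and at most $C_\eta A\Lambda(m+\Lambda)$ aleatoric states such that, for every agent that stops learning with an $m$-bit register, some environment satisfies:
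\begin{enumerate}
\item $\overline\Delta_1\le\Delta$;
\item some policy $\tilde\pi$ that maximizes $\lambda_\pi$ over $\tilde\policies$ has $\tau_{\tilde\pi}\le\tau$;
\item $\lambda_{\tilde\pi}-\lambda_{\agent}\ge(1-6\eta)\,2\kappa\sqrt{\tau\Delta}$.
\end{enumerate}
\end{theorem}

The distortion here is small at all horizons, and the agent falls short of a policy that it can represent. The environment is a finite MDP whose state is the aleatoric state together with a counter. It changes its dynamics once, at a deterministic time that depends on the agent's design but not on its realized behavior.

To combine the two theorems, define the minimax loss
\[
\mathcal L_m(\tau,\Delta,A)=\sup_{\text{interfaces with $A$ actions}}\ \ \inf_{\text{agents that stop with $m$ bits}}\ \ \sup_{\rho\in\mathfrak E(\tau,\Delta)}\ (\lambda-\lambda_{\agent}).
\]

\begin{corollary}\label{cor:main}
Uniformly in $A\ge2$, $m\ge0$ and $\tau\ge1$,
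\[
\mathcal L_m(\tau,\Delta,A)=\Big(2-\frac2A+o(1)\Big)\sqrt{\tau\Delta}\qquad\text{as }\tau\Delta\to0 .
\]
For all $\Delta>0$, $\mathcal L_m(\tau,\Delta,A)$ is within universal constant factors of $\min\{1,\sqrt{\tau\Delta}\}$.
\end{corollary}

\subsection{How Much Memory Must Stay Rewritable}

With $S$ aleatoric states, Theorem~\ref{thm:lower} applies to registers of up to $S/(C_\eta A\Lambda)-\Lambda$ bits. For fixed $A$ this is tight up to a logarithmic factor, once $S$ is large compared with $\Lambda^2$.

\begin{proposition}\label{prop:register}
Let $\tau\ge1$ and $0<\Delta\le1$. For every interface there is an agent that stops at $\sigma=0$, has a register of $S\log_2A+O(\log(SA\tau/\Delta))$ bits, and has loss at most $7\Delta$ throughout $\mathfrak E(\tau,\Delta)$.
\end{proposition}

This agent does all its learning in the register. So, up to that logarithmic factor, unlimited prior training does not reduce the rewritable memory needed for a loss of $O(\Delta)$.

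\subsection{Freezing a Farsighted Agent}

Algorithm~\ref{alg:commit} accepts a loss of order $\tau/L$ even when the aleatoric state is Markov. Without a register, some such sacrifice is unavoidable.

\begin{proposition}\label{prop:farsighted}
For each $\Delta\in(0,1]$ there is an interface with three states and two actions, and an MDP on these states whose optimal policy has averaging time at most $4$, with the following property. Suppose an agent stops learning with $m=0$ and is within $\delta$ of the optimal average reward in this MDP. Then there is an environment with $\overline\Delta_1\le\Delta$ in which a constant action earns at least $1-\Delta$ at every step, while
\[
\lambda_{\agent}\le 10\delta/\Delta+\Delta/4 .
\]
\end{proposition}

Consider any learning rule whose frozen policy becomes optimal in this MDP as training lengthens. Then $\delta\to0$, so longer training drives its worst-case reward after freezing down to $O(\Delta)$.

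\section{Closing Remarks}

Distortion $\Delta$ costs $O(\Delta)$ per period if the agent keeps learning, and $(2\kappa+o(1))\sqrt{\tau\Delta}$ if it stops. Both bounds on the latter quantity come from the same expression, $\kappa^2\Delta L+\tau/L$. The agent picks the horizon that minimizes it, and the environment picks the largest yield that stays below it at every horizon.

Several questions remain. We attain the constant $2\kappa$ with exponentially many trials. With polynomially many we obtain $2\sqrt\kappa$, which is larger by a factor of at most $\sqrt2$ that tends to one as $A$ grows. Our two bounds on register size differ by a factor of order $A\log A\,\log(\tau/\Delta)$. Finally, the lower bound uses the fact that the agent knows no bound on the complexity of the environment. It would be interesting to know how quickly the price of stopping falls as training time approaches such a bound.

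\appendix

\section{The Investment Example}\label{app:example}

\subsection{Environment Dynamics}

Fix $\eta,A,m,\tau,\Delta$ as in Theorem~\ref{thm:lower}, and let $\actions=\{1,\dots,A\}$. Define
\[
\tau'=(1-\eta)\tau,\qquad p=\frac1{2\tau'},\qquad \mu=\frac{1+\eta}{\kappa},\qquad
\epsilon=2\sqrt{\frac{\tau'\kappa\Delta}{\mu}},\qquad \theta=\frac{\eta\epsilon}{\tau},
\]
\[
\ell=\big\lceil\theta^{-1}\ln(1/\eta)\big\rceil,\qquad k=1+\big\lceil36\eta^{-2}\ln(\ell/\eta)\big\rceil .
\]
Then $p\le1$ and $1<\mu<3$. Let $D$ denote a random delay with values in $\{1,3\}$ and mean $\mu$, drawn afresh at each use.

We have $(1-\eta)2\kappa\sqrt{\tau\Delta}\le\epsilon\le2\sqrt{\tau\Delta}$ and $k=O_\eta(\Lambda)$. Both $\epsilon/\tau$ and $\Delta/\epsilon$ are at most $2\sqrt{\Delta/\tau}$, and $\Delta/\tau\le\tau\Delta$. Hence, if $c_\eta$ is small enough,
\begin{equation}\label{eq:small}
\Delta\le\eta\epsilon,\qquad 2\epsilon\tau+(k+5)\epsilon\le\eta\tau .
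\end{equation}
Choose an integer $n=O_\eta(m+k)$ such that
\begin{equation}\label{eq:n}
n\ge4k/\eta,\qquad n\ge576\,\eta^{-3}\big(m+\ln(nk+2)\big).
\end{equation}

\paragraph{Interface.}
There is a \emph{public site} $0$, and there are $nA$ \emph{private sites} $(i,a)\in[n]\times\actions$. Each site $x$ has states $\harvest(x)$ and $\wait(j,x)$ for $0\le j<k$. We write $\gate(x)$ for $\wait(0,x)$.

There is also a \emph{ladder}, with states $\rung(j,i)$ for $j\in[k]$, $i\in[n]$, and two top states $\rung(k+1)$ and $\rung(k+2)$. To \emph{move to level $j$} is to move to $\rung(j,i)$ with a fresh uniform index $i$ if $j\le k$, and to $\rung(j)$ otherwise. We take $S_0=\rung(k+2)$. In all there are $(nA+1)(k+1)+nk+2\le C_\eta A\Lambda(m+\Lambda)$ states.

An observation is a pair consisting of the next state and the reward, and $f$ and $r$ read off its coordinates. In the rest of this appendix and in Appendix~\ref{app:lower}, rewards are stated after subtracting $1/2$. They lie in $\{-1/2,0,\epsilon-\Delta,\epsilon\}$, so the actual rewards lie in $[0,1]$.

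\paragraph{Environments.}
An environment is specified by a \emph{key} $z\in\actions^n$, a switching time $T_0$, and a \emph{code} $b_0,b_1,\ldots\in\actions$ with $b_t\equiv t\pmod A$ for $t\ge T_0$. The private site $(i,a)$ is \emph{good} if $a=z_i$ and \emph{bad} otherwise. The \emph{base dynamics} at time $t$ are as follows, with reward $0$ unless stated.
\begin{itemize}
\item $\harvest(x)$ is absorbing and pays $\epsilon$ or $\epsilon-\Delta$. The public site always pays $\epsilon$. A good site pays $\epsilon$ exactly when $A_t=b_t$. A bad site pays $\epsilon$ with probability $1/A$, whatever the action.
\item At $\gate(x)$, action $1$ \emph{invests}: it has reward $-1/2$, moves to $\harvest(x)$ with probability $p$, and otherwise stays. Every other action \emph{passes}. Passing stays put at the public gate, and moves to $\wait(D-1,0)$ from a private gate.
\item $\wait(j,x)$ moves to $\wait(j-1,x)$ for $j\ge1$. Each top state moves down one level.
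\item At $\rung(j,i)$, if $t<T_0$ or $j=1$, action $a$ moves to $\wait(j-1,(i,a))$. If $t\ge T_0$ and $j\ge2$, action $z_i$ moves to level $j-1$, and every other action moves to level $j-1+D$.
\end{itemize}
The actual dynamics add \emph{restarts}. At each step, independently with probability $\theta$, the next state is replaced by a draw from
\[
\nu=(1-\eta)\,\delta_{\rung(k+2)}+\eta\,\mathrm{Uniform}(\states).
\]
These rules depend only on the time and the aleatoric state, so they define $\rho$ at every history.

\subsection{Distortion}

Consider the base dynamics with a discount factor $\beta\in[0,1)$. Put $u=1-\beta$ and $d=\E\beta^D\ge1-\mu u$. Investing until success is worth $W$ if the harvest pays $\epsilon$ per step, and $W'$ if it pays $\epsilon-\kappa\Delta$, where
\[
W=\frac{\beta p\epsilon/u-1/2}{u+\beta p},\qquad W'=W-\frac{\beta p\,\kappa\Delta/u}{u+\beta p}.
\]
The next lemma is the exact form of \eqref{eq:amgm}. It says that the concealed yield outweighs the delay at every horizon.

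\begin{lemma}\label{lem:mask}
For all $\beta\in[0,1)$, $W'\le dW^+$, where $W^+=\max\{W,0\}$.
\end{lemma}

\begin{proof}
If $W\le0$, then $W'\le W\le0$. Otherwise $\beta>0$, and it suffices to show $\mu uW\le W-W'$. After multiplication by $(u+\beta p)/(\mu\beta p)$, this reads
\[
\epsilon\le\frac{\tau'u}{\beta}+\frac{\kappa\Delta}{\mu u}.
\]
The right-hand side is at least $2\sqrt{\tau'\kappa\Delta/\mu}=\epsilon$.
\end{proof}

\begin{lemma}\label{lem:distortion}
Each of these environments has $\overline\Delta_1\le\Delta$.
\end{lemma}

\begin{proof}
We claim that the optimal $\beta$-discounted value under the base dynamics is the following function $v$, which does not depend on time:
\begin{center}
\begin{tabular}{lcc}
\hline
 & $x$ public or good & $x$ bad\\
\hline
$\harvest(x)$ & $\epsilon/u$ & $(\epsilon-\kappa\Delta)/u$\\
$\wait(j,x)$ & $\beta^jW^+$ & $d\beta^jW^+$\\
\hline
\end{tabular}
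\qquad $v=\beta^jW^+$ on level $j$.
\end{center}
The Bellman equation is immediate at harvest states, top states, and $\wait(j,x)$ with $j\ge1$.

At $\gate(x)$, investing has action value
\[
v(\gate(x))+(u+\beta p)\big(W_x-v(\gate(x))\big),
\]
where $W_x=W'$ for bad $x$ and $W_x=W$ otherwise. Passing has value $\beta W^+$ at the public gate and $dW^+$ at a private gate. At a public or good gate, the maximum is $W^+$, attained by investing if $W\ge0$ and by passing otherwise. At a bad gate, Lemma~\ref{lem:mask} shows that the maximum is $dW^+$, attained by passing.

At $\rung(j,i)$, action $z_i$ has value $\beta^jW^+$ and every other action has value $d\beta^jW^+$. This holds both before and after $T_0$. The claim follows from uniqueness of bounded solutions to the Bellman equation.

The action values just computed depend on time only at good harvest states, where they equal $\epsilon/u-\Delta\1\{a\ne b_t\}$. Now restore the restarts, take any $\gamma\in[0,1)$, and set $\beta=\gamma(1-\theta)$. Substitution in the Bellman equation shows that $Q_*^\gamma$ equals these action values plus the constant $\gamma\theta\,\nu(v)/(1-\gamma)$, where $\nu(v)$ is the mean of $v$ under $\nu$. So $Q_*^\gamma(h,a)$ varies by at most $\Delta$ over histories with the same aleatoric state.
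\end{proof}

\subsection{The Best Policy on Aleatoric States}

Let $\tilde\pi\in\tilde\policies$ play $z_i$ at $\rung(j,i)$, pass at private gates, invest at the public gate, and act uniformly at random elsewhere.

\begin{lemma}\label{lem:reference}
We have $\tau_{\tilde\pi}\le\tau$ and $\lambda_{\tilde\pi}\ge(1-\eta)\epsilon$. Moreover, $\tilde\pi$ maximizes $\lambda_\pi$ over $\tilde\policies$.
\end{lemma}

\begin{proof}
Evaluate $\beta,d,W,W'$ at $\beta=1-\theta$. Define $g:\states\to\mathbb R$ by
\[
g(\harvest(0))=\epsilon/\theta,\qquad g(\wait(j,0))=\beta^jW,
\]
and, for private $x$,
\[
g(\harvest(x))=(\epsilon-\kappa\Delta)/\theta,\qquad g(\wait(j,x))=d\beta^jW .
\]
On level $j$, let $g=d\beta^jW$. At every time, $g(s)$ equals the expected reward of $\tilde\pi$ at $s$ plus $\beta$ times the expected next value of $g$ under the base dynamics. With restarts, therefore,
\begin{equation}\label{eq:poisson}
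\E_{\tilde\pi}\big[R_{t+1}+g(S_{t+1})\,\big|\,H_t\big]=g(S_t)+\theta\,\nu(g).
\end{equation}
Summing over time gives $\lambda_{\tilde\pi}=\theta\,\nu(g)$ and $\tau_{\tilde\pi}\le\max g-\min g$.

We next show that $g$ takes values in $[\epsilon/\theta-\tau,\ \epsilon/\theta]$. Since $\theta+\beta p\ge p$,
\[
0\le\frac\epsilon\theta-W=\frac{\epsilon+1/2}{\theta+\beta p}\le(1+2\epsilon)\tau' .
\]
As $\epsilon/\theta=\tau/\eta$, this gives $0<W\le\epsilon/\theta$. For $j\le k+2$ we have $d\beta^j\ge1-(k+5)\theta$, so $d\beta^jW\ge W-(k+5)\epsilon$. By \eqref{eq:small}, both $(1+2\epsilon)\tau'+(k+5)\epsilon$ and $\kappa\Delta/\theta$ are at most $\tau$. This proves the stated range. Hence $\tau_{\tilde\pi}\le\tau$ and $\lambda_{\tilde\pi}\ge\epsilon-\theta\tau=(1-\eta)\epsilon$.

Finally, take any $\pi\in\tilde\policies$. After $T_0$ its states form a homogeneous Markov chain, whose distribution converges because of the restarts. The code cycles through $\actions$, so $\lambda_\pi$ is unchanged if every private harvest state pays $\epsilon-\kappa\Delta$. With these rewards, and for $t\ge T_0$, no action makes the left-hand side of \eqref{eq:poisson} exceed the right. At private gates this is Lemma~\ref{lem:mask}, and elsewhere it follows from $W>0$ and $d,\beta\le1$. Thus $\lambda_\pi\le\theta\,\nu(g)$.
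\end{proof}

\section{Proofs}

\subsection{Proof of Lemma \ref{lem:gaps}}

Let $\pi\in\policies_\tau$, and let $e_j$ be its expected reward over the first $j$ steps from $h$, minus $j\lambda_\pi$. Summation by parts, as in the proof of the corresponding lemma of \citet{dvz21}, gives
\[
V_\pi(h)-L\lambda_\pi=(1-\gamma)\sum_{j\ge0}\gamma^je_{j+1}\ge-\tau .
\]
Hence $V_*(h)\ge L\lambda-\tau$ for all $h$. By the Bellman equation,
\[
\E R_{t+1}=\E\big[V_*(H_t)/L-G_t\big]+\gamma\,\E\big[V_*(H_t)-V_*(H_{t+1})\big].
\]
Sum over $t<T$. The last term telescopes to at least $-L$.\qed

\subsection{Proof of Lemma \ref{lem:hedge}}

Adding a constant to $y$ changes nothing, so assume $0\le y_a-x_a\le w$ for all $a$. We have $x_a\le x_0+wp_a$, with equality when $p_a>0$. Thus $p\cdot x=x_0+w\|p\|_2^2$. For each $a$,
\[
y_a-p\cdot y\le x_a-p\cdot x+w(1-p_a)\le w\big(1-\|p\|_2^2\big)\le\kappa w .\eqno\qed
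\]

\subsection{Estimators}

Let $\xi(s,a)$ be the distance from $\hat Q(s,a)$ to the interval
\begin{equation}\label{eq:interval}
\big[\,q(s,a)-c\Delta L-\Delta,\ \ q(s,a)+\Delta\,\big]
\end{equation}
if the estimator ever finishes, and let $\xi(s,a)=0$ otherwise. Call the estimator \emph{$c$-accurate} if $\E\,\xi(s,a)\le\Delta/(2SA)$ in every environment with $\Delta_L\le\Delta$, whatever the stopping times at which its trials begin.

\begin{lemma}\label{lem:estimators}
There is a $\kappa$-accurate estimator with finite $N$. There is a $1$-accurate estimator for which $N$ and the computation per step are polynomial in $S,A,L,1/\Delta$.
\end{lemma}

\begin{proof}
Condition on the past at the start of a trial of $(s,a)$, at history $h$. The expected return is a discounted value, so it is at most $Q_*(h,a)\le q(s,a)+\Delta$. The length is geometric with mean $L$, so the return has second moment at most $2L^2$. Subtract from each return its conditional mean, and count trials that never start as zero. These terms are martingale differences, so
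\begin{equation}\label{eq:batch}
\text{the average of $N_0$ centered returns has expected absolute value at most }L\sqrt{2/N_0}.
\end{equation}

\emph{First estimator.} Let $\Pi$ be the finite set of policies in $\tilde\policies$ whose probabilities are multiples of $1/\lceil AL^2/\Delta\rceil$. Run $N_0$ trials with each $\pi\in\Pi$, and output the largest of the average returns.

Some $\pi\in\Pi$ is within total variation $\Delta/L^2$ of $\hedge_\Delta(q(s',\cdot))$ at every state $s'$. By Lemma~\ref{lem:hedge}, its expected gap is at most $\kappa\Delta+\Delta/L$ at every history. Unrolling the Bellman equation gives $Q_\pi(h,a)\ge q(s,a)-\kappa\Delta L-\Delta$. So the conditional mean of every trial is at most the right endpoint of \eqref{eq:interval}, and for this $\pi$ it is at least the left endpoint. By \eqref{eq:batch}, $\E\,\xi(s,a)\le|\Pi|L\sqrt{2/N_0}$, which is small enough for large $N_0$.

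\emph{Second estimator.} Set $\alpha=N^{-1/2}$ and $\iota=N^{-1/8}$. The estimator keeps a private table $U$ on $\states\times\actions$, initialized to $2L$ and carried from one trial to the next. Let $u(s')=\max_{a'}U(s',a')$. At each step of a trial other than the first, it acts greedily with respect to $U$ and updates
\[
U(S_t,A_t)\leftarrow(1-\alpha)\,U(S_t,A_t)+\alpha\big(R_{t+1}+\iota+\gamma u(S_{t+1})\big).
\]
The entries stay in $[0,2L]$. The output is the average return of the $N$ trials. By \eqref{eq:batch}, its expected excess over the right endpoint of \eqref{eq:interval} is at most $L\sqrt{2/N}$. It remains to bound its shortfall below the left endpoint.

We first establish optimism. Let $a^*(s')$ maximize $q(s',\cdot)$, and put $\underline v(s')=q(s',a^*(s'))-(L-1)\Delta$. Since $V_*(h)\le\underline v(\phi(h))+L\Delta$ for all $h$,
\begin{equation}\label{eq:subsolution}
\E\big[R_{t+1}+\gamma\underline v(S_{t+1})\,\big|\,H_t,A_t\big]\ge q(S_t,A_t)-(L-1)\Delta .
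\end{equation}
The right-hand side equals $\underline v(S_t)$ when $A_t=a^*(S_t)$. Let $\zeta_{s',i}$ be $R_{t+1}+\gamma\underline v(S_{t+1})$ minus its conditional mean at the $i$th update of $(s',a^*(s'))$, or zero if that update never occurs. It has conditional range at most $L$.

Let $K$ be the total number of steps in this estimator's trials, so that $\E K\le NL$. Let $\mathcal G$ be the event that $K\le N^2$ and
\[
\Xi_{s',j}:=\sum_{i\le j}\alpha(1-\alpha)^{j-i}\zeta_{s',i}\ge-\iota\qquad\text{for all $s'$ and all $j\le N^2$}.
\]
The squared weights sum to at most $\alpha$. The Markov and Azuma--Hoeffding inequalities give
\[
\Pr(\mathcal G^c)\le L/N+SN^2\exp\big(-2N^{1/4}/L^2\big).
\]
On $\mathcal G$, induction over updates using \eqref{eq:subsolution} shows that, after its $j$th update,
\[
U(s',a^*(s'))\ge\underline v(s')+\iota+\Xi_{s',j}\ge\underline v(s').
\]
So $u\ge\underline v$ at all times on $\mathcal G$.

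We next convert optimism into return. Number the steps of one trial $t=0,\dots,K'-1$. Let $C_{t+1}\in\{0,1\}$ be the continuation coin after step $t$, and let $u_t$ be the function $u$ before step $t$. For $t\ge1$, let $d_t$ be the increment of the updated entry. Then $|d_t|\le2\alpha L$. Because the action is greedy,
\begin{align*}
R_{t+1}&=d_t/\alpha-\iota+u_t(S_t)-\gamma u_t(S_{t+1})\\
&\ge d_t/\alpha-\iota-2\alpha L+\big[u_t(S_t)-C_{t+1}u_{t+1}(S_{t+1})\big]+(C_{t+1}-\gamma)u_t(S_{t+1}).
\end{align*}
The bracketed terms sum to $C_1u_1(S_1)=C_1u_0(S_1)$. The return of the trial is therefore at least
\[
R_1+\gamma u_0(S_1)+\sum_{t=1}^{K'-1}\frac{d_t}{\alpha}-(\iota+2\alpha L)K'+\sum_{t=0}^{K'-1}(C_{t+1}-\gamma)u_t(S_{t+1}).
\]
Over all trials, the increments $d_t$ sum to at least $-2LSA$. If the estimator finishes and $\mathcal G$ holds, we apply $u_0\ge\underline v$ and \eqref{eq:subsolution} to the first step of each trial and obtain
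\[
N\hat Q(s,a)\ge N\big(q(s,a)-L\Delta\big)+\Xi'+\Xi''-2LSA/\alpha-(\iota+2\alpha L)K .
\]
Here $\Xi'$ is the sum of the centered variables $R_1+\gamma\underline v(S_1)$, and $\Xi''$ is the sum of the coin terms. Both are sums of martingale differences, with $\E\,\Xi'^2\le NL^2$ and $\E\,\Xi''^2\le4L^2\gamma(1-\gamma)\,\E K\le4NL^2$. Off $\mathcal G$ the shortfall is at most $L$. Altogether,
\[
\E\,\xi(s,a)\le\frac{5L+2LSA+2L^2}{\sqrt N}+\frac{L}{N^{1/8}}+L\,\Pr(\mathcal G^c).
\]
This is at most $\Delta/(2SA)$ for some $N$ polynomial in $S,A,L,1/\Delta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

There are at most $SAN$ trials, each almost surely finite. Every state visited after the last trial has a table entry. So if all states are visited infinitely often, the table is completed at a finite stopping time, and Definition~\ref{def:stop} holds with $m=0$.

Since $\tau\Delta\le1$, we have $L\ge\tau$ and hence $\Delta_L\le\Delta$. Use $c$-accurate estimators, and let $\xi=\sum_{s,a}\xi(s,a)$, so that $\E\,\xi\le\Delta/2$.

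Consider a step outside a trial, at a history $h$ with $\phi(h)=s$. Let $\tilde Q(s,a)$ be the point of \eqref{eq:interval} nearest to $\hat Q(s,a)$. The entries of $Q_*(h,\cdot)-\tilde Q(s,\cdot)$ lie in $[-\Delta,\,c\Delta L+2\Delta]$, an interval of length $w$. Apply Lemma~\ref{lem:hedge} with
\[
x=\hat Q(s,\cdot),\qquad y=Q_*(h,\cdot)+\hat Q(s,\cdot)-\tilde Q(s,\cdot).
\]
As $y$ is within $\xi$ of $Q_*(h,\cdot)$ in each entry, the conditional expected gap is at most $\kappa w+2\xi$.

Steps within trials have gap at most $L$, and their expected number is at most $SANL$. Lemma~\ref{lem:gaps} now gives
\[
\regret_{\policies_\tau}(T)\le\big(\tau/L+c\kappa\Delta L+4\Delta\big)T+SANL^2+L .
\]
Our choice of $L$ makes $\tau/L+c\kappa\Delta L=2\sqrt{c\kappa\tau\Delta}$.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We use the environments of Appendix~\ref{app:example}. Lemmas~\ref{lem:distortion} and~\ref{lem:reference} give the first two assertions. It remains to bound the agent's reward.

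\paragraph{Training reveals nothing about the key.}
Let $\rho_\emptyset$ be the environment on the same interface that never switches and in which all private sites are bad. The restarts make every state recur, so $\sigma$ is almost surely finite under $\rho_\emptyset$. Choose $T_0$ so that $F=\{\sigma\le T_0\}$ has probability at least $1-\eta$ under $\rho_\emptyset$.

Draw $z$ uniformly from $\actions^n$, and draw $b_0,\dots,b_{T_0-1}$ independently and uniformly from $\actions$. All probabilities below include these draws. Before $T_0$, the symbol $b_t$ is independent of $z$, the past, and $A_t$. So a good harvest state pays $\epsilon$ with conditional probability $1/A$, exactly as a bad one does. Given $z$, the first $T_0$ steps therefore have the same law as under $\rho_\emptyset$. It follows that $\Pr(F)\ge1-\eta$, and that $z$ is uniform given $F$ and $Y$.

\paragraph{The agent rarely descends the ladder.}
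For $t>T_0$, let $E_t$ be the event that:
\begin{itemize}
\item $S_{t-1}$ is on the ladder, and no restart occurs at steps $t-1,\dots,t+k-2$;
\item the states at the $k-1$ times $t,\dots,t+k-2$ are on levels in $\{2,\dots,k\}$;
\item the level at time $t+k-1$ is lower than the level at time $t$.
\end{itemize}
We claim that
\begin{equation}\label{eq:window}
\Pr(E_t\cap F)\le\exp\big(-\eta^2(k-1)/36\big)\le\eta/\ell .
\end{equation}

Condition on $F$ and $Y$, which fixes the agent's rules. The configuration $\omega=(S_{t-1},M_{t-1})$, with $S_{t-1}$ on the ladder, has at most $2^m(nk+2)$ values. Let $\psi_\omega(z)$ be the probability that a run started from $\omega$ at time $t-1$, under the base dynamics with key $z$, meets the last two conditions of $E_t$. The configuration actually reached may depend on $z$ in any way. Regardless, for every integer $J\ge1$,
\begin{equation}\label{eq:moment}
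\Pr(E_t\mid F,Y)\le\E_z\max_\omega\psi_\omega(z)\le\Big(\sum_\omega\E_z\,\psi_\omega(z)^J\Big)^{1/J}.
\end{equation}
Take $J=\lfloor\eta n/(4k)\rfloor$. By \eqref{eq:n}, $J\ge\eta n/(8k)$.

The quantity $\E_z\psi_\omega(z)^J$ is the probability that $J$ runs from $\omega$, independent given $z$, all succeed. Simulate these runs in turn, revealing $z_i$ only when a transition needs it. Abandon a run as soon as it violates the second condition. Each run has at most $k$ transitions, so at most $Jk\le\eta n/4$ coordinates of $z$ are ever revealed.

Consider one of the $k-1$ counted steps of a run. Condition on the simulation up to the moment when the level for that step has been drawn, but not yet its index $i$ or the register update that reads it. The index is uniform, so $z_i$ is unrevealed with probability at least $1-\eta/4$. In that case $z_i$ is uniform and independent of the action, and the action differs from $z_i$ with probability $\kappa$. The change of level is $-1+D\,\1\{\text{action}\ne z_i\}$. It lies in $[-1,2]$ and has conditional mean at least
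\[
-1+(1-\eta/4)\kappa\mu=-1+(1-\eta/4)(1+\eta)\ge\eta/2 .
\]
Pad an abandoned run with changes equal to $1$. A run succeeds only if its $k-1$ changes have a negative sum. By the Azuma--Hoeffding inequality, this has probability at most $\exp(-\eta^2(k-1)/18)$, given the earlier runs. Thus \eqref{eq:moment} is at most
\[
\exp\Big(\frac{8k}{\eta n}\big(m+\ln(nk+2)\big)-\frac{\eta^2(k-1)}{18}\Big).
\]
By \eqref{eq:n}, the first term in the exponent is at most $\eta^2k/72\le\eta^2(k-1)/36$. This and the definition of $k$ prove \eqref{eq:window}.

\paragraph{The agent is usually on the ladder.}
Fix $t\ge T_0+\ell$. With probability at least $1-3\eta$, three things happen: $F$ holds, a restart occurs during the last $\ell$ steps, and the last such restart leads to $\rung(k+2)$. Suppose that they do and that $S_t$ is off the ladder.

The only exit from the ladder without a restart is through level $1$. Consider the first visit to level $1$ after the last restart, and the last preceding time spent above level $k$. Downward moves have size one. So between these times the path goes from level $k$ to level $1$, taking each of its steps from a level in $\{2,\dots,k\}$.

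Cut this path into consecutive windows of $k-1$ steps and a shorter remainder. The remainder descends fewer than $k-1$ levels, so some full window has a net descent. Hence $E_{t'}$ occurs for one of at most $\ell$ times $t'\in(t-\ell,t)$. By \eqref{eq:window},
\[
\Pr(S_t\text{ is off the ladder})\le4\eta .
\]

\paragraph{Conclusion.}
Rewards are $0$ on the ladder and at most $\epsilon$ elsewhere. So $\E R_{t+1}\le4\eta\epsilon$ for all $t\ge T_0+\ell$. By Fatou's lemma, the mean of $\lambda_{\agent}$ over the key and code is at most $4\eta\epsilon$. For some key and code, Lemma~\ref{lem:reference} then gives
\[
\lambda_{\tilde\pi}-\lambda_{\agent}\ge(1-5\eta)\epsilon\ge(1-6\eta)\,2\kappa\sqrt{\tau\Delta}.\eqno\qed
\]

\subsection{Proof of Corollary \ref{cor:main}}

An agent without a register is a special case of one with $m$ bits, and $\Delta\le\tau\Delta$. So Theorem~\ref{thm:upper} with $c=\kappa$ gives $\mathcal L_m\le2\kappa\sqrt{\tau\Delta}+4\tau\Delta$ when $\tau\Delta\le1$. In all cases $\mathcal L_m\le1$.

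The environments of Theorem~\ref{thm:lower} lie in $\mathfrak E(\tau,\Delta)$ and have $\lambda\ge\lambda_{\tilde\pi}$. Letting $\eta\to0$ gives the asymptotic formula. For the second statement, apply Theorem~\ref{thm:lower} with $\eta=1/10$ and with distortion $\min\{\Delta,c_\eta/\tau\}$.\qed

\subsection{Proof of Proposition \ref{prop:register}}

The agent follows a stay-until-failure rule, as in \citet{robbins56}. Let $L=\tau/\Delta$ and $B=\lceil L/\Delta\rceil$. A deterministic policy $\pi^*$ that is greedy with respect to $q$ has gap at most $\Delta$ everywhere. By Lemma~\ref{lem:gaps}, its expected reward over $B$ steps from any history is at least $B(\lambda-3\Delta)$.

List all pairs $(y,\pi)$, where the target $y\in[0,1]$ is a multiple of $\Delta$ and $\pi\in\tilde\policies$ is deterministic, in decreasing order of $y$. The list has $I\le A^S(1+1/\Delta)$ entries. Put $K=\lceil I/\Delta\rceil$ and $J=\lceil\Delta^{-2}\ln(K/\Delta)\rceil$. The clock divides time into epochs of $K$ blocks, each of $JB$ steps.

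The register holds a pointer into the list and a counter. The pointer returns to the first entry at the start of each epoch. During a block, the agent follows the indicated policy and increments the counter, initially zero, with probability $R_{t+1}$ at each step. If the final count is below $yJB$, the block \emph{fails} and the pointer advances. Target $0$ never fails, so the pointer stays in the list. The register needs $\lceil\log_2I\rceil+\lceil\log_2(JB+1)\rceil$ bits, which is the claimed number.

We may assume $\lambda\ge4\Delta$. Let $y^*$ be the largest target not exceeding $\lambda-4\Delta$. By the Azuma--Hoeffding inequality, a block played with $(y^*,\pi^*)$ fails with conditional probability at most $e^{-2J\Delta^2}\le\Delta/K$. So with probability at least $1-\Delta$, the pointer does not pass this entry during an epoch. In that case at most $I\le\Delta K$ blocks fail, and all others have count at least $y^*JB$. Expected counts equal expected rewards. The expected reward per step in each epoch is therefore at least $(1-\Delta)^2y^*\ge\lambda-7\Delta$.\qed

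\subsection{Proof of Proposition \ref{prop:farsighted}}

The states are $0,1,2$, the actions are $1,2$, and observations report the next state and the reward. With probability $\theta=\Delta/8$ at each step, a restart replaces the next state by a uniform one. Apart from restarts, the MDP is as follows. At state $0$, action $1$ pays $1$ and moves to state $1$, while action $2$ pays $0$ and moves to state $2$. States $1$ and $2$ are absorbing. State $1$ pays $1$ or $1-\Delta$ with equal probability, and state $2$ pays $1$.

The average-reward optimality equation is solved by the relative values $g(0)=-1$, $g(1)=-4$, $g(2)=0$. So the optimal policy has averaging time at most $4$. The only suboptimal choice is action $1$ at state $0$, which falls short in that equation by $3-4\theta\ge5/2$.

All states recur, so we can choose $T_0$ such that $F=\{\sigma\le T_0\}$ has probability at least $1-\Delta/8$. For $t>T_0$, let $\pi_t(Y)$ be the probability that the frozen agent selects action $1$ at state $0$ at time $t$. Put $p_t=\E[\1_F\,\pi_t(Y)]$, and let $\bar p$ be the upper limit of the time averages of $p_t$. Restarts give $\Pr(S_t=0,A_t=1)\ge\theta p_t/3$. Hence
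\[
\delta\ge\tfrac52\cdot\tfrac\theta3\,\bar p\ge\Delta\bar p/10 .
\]

Now make two changes to the environment. State $1$ pays $1$ exactly when $A_t=b_t$, and $1-\Delta$ otherwise, for a code $(b_t)$. From time $T_0$ on, every transition other than a restart leads to state $0$. A policy that knows the code earns $1$ at every step. So $Q_*^\gamma(h,a)$ is the expected immediate reward plus $\gamma/(1-\gamma)$, and $\overline\Delta_1\le\Delta$. Action $1$ always earns at least $1-\Delta$.

Draw $b_0,\dots,b_{T_0-1}$ independently and uniformly, and let $b_t=1$ thereafter. The first $T_0$ steps then have the same law as in the MDP. For $t>T_0$, the reward is zero unless $F$ fails, a restart has just occurred, or the agent selects action $1$ at state $0$. Thus $\E R_{t+1}\le\Delta/8+\theta+p_t$. By Fatou's lemma, some code has $\lambda_{\agent}\le\Delta/4+\bar p\le\Delta/4+10\delta/\Delta$.\qed

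\end{document}
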